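# The Value of Lightweight Verification in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In lightweight verifiable local differential privacy (LDP), each client commits to an input and proves that its single report was randomized correctly, but it may withhold the report after seeing it. The benefit of such verification has been measured one mechanism at a time. We compare it with the best protocol that uses no cryptography. Our results cover arbitrary tasks on i.i.d. inputs from a finite domain, under pure $\epsilon$-LDP and static corruption, with the verified protocol's randomizers fixed in advance.

We show that additional clients can replace verification. Fix a corruption rate, and let $N=ne^\epsilon\log(2k)$ for a verified protocol with $n$ clients and domain size $k$. For every integer $A\ge1$, a two-message protocol without cryptography solves the same task with $N^{O(A)}$ clients and loses a factor $O(1+e^\epsilon/A)$ in tolerated corruption. This tradeoff is optimal: for rates at most $1/20$ and $e^\epsilon\ge300A$, there is a testing task on which even fully interactive protocols with $N^{\Omega(A)}$ clients lose a factor $\Omega(e^\epsilon/A)$. When the population is unrestricted, the largest factor by which verification can improve the tolerated corruption odds is exactly $1+e^{-\epsilon}$. Finally, for $\epsilon\le1$, a one-bit protocol without cryptography attains the histogram error rate of verified RAPPOR, PI-RAPPOR, and Hadamard Response.

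## 1 Introduction

A locally private protocol estimates properties of a population from reports that clients randomize themselves. A malicious client can forge its report, and Cheu, Smith, and Ullman [9] showed that this can do far more damage than lying about an input. Verifiable LDP responds by attaching a proof of correct randomization to each report.

Sun, Imola, and He [19] recently proposed an inexpensive form of verification. The client commits to its input, receives randomness from the server, and proves that it computed its report from both. It sees the report and may still drop out. For RAPPOR [10], PI-RAPPOR [12], and Hadamard Response [1] with their usual estimators, they prove that this restriction lowers the attack-dependent histogram error by a factor of $\sqrt k$ when $\epsilon\le1$.

That comparison holds the mechanism and the estimator fixed. A designer who can add proofs to the client can also change the mechanism. Indeed, [19] observes that the HST protocol reaches the same error rate without proofs. We therefore ask:

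*Over all tasks and all mechanisms, how much more corruption can a protocol tolerate with lightweight verification than without it?*

The answer depends on how many clients the unverified protocol may use. With a comparable population, verification can be worth a factor of order $e^\epsilon$. With a population of polynomial degree $A$, the factor falls to order $1+e^\epsilon/A$. As the degree grows, it converges to exactly $1+e^{-\epsilon}$, which is less than two. Binary randomized response attains this limit.

The tradeoff has a simple source. A verified client can support a report only in proportion to the likelihood of that report under its committed input. If every input makes most of the relevant reports unlikely, the adversary's influence is spread thinly over them. An unverified client that is asked about one report can always say yes. We restore the constraint by showing each client a *bundle* of candidate reports and letting it endorse at most one. The server does not know which candidates matter, so it tries every bundle. This enumeration produces the exponent $A$, and our lower bound shows that no protocol avoids it.

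**Table 1.** Factor lost in tolerated corruption when verification is removed. The first upper bound assumes a common randomizer and a bound on the number of corruptions. The other entries use independent corruption. In the first two rows, that corruption has a fixed rate of at most $1/20$. The last row compares corruption odds.

| Unverified population | Sufficient for every task | Necessary for some task |
|---|---|---|
| $O(e^\epsilon n)$ | $O(e^\epsilon)$ | $\Omega(e^\epsilon)$, if $e^\epsilon\ge600$ |
| $N^{\Theta(A)}$ | $O(1+e^\epsilon/A)$ | $\Omega(e^\epsilon/A)$, if $e^\epsilon\ge300A$ |
| Unrestricted | Any factor above $1+e^{-\epsilon}$ | $1+e^{-\epsilon}$ |

Our contributions are the following.

- **Selective dropout without proofs.** Rejection sampling by the server confines malicious clients to selective dropout. For $\epsilon\le1$, this recovers the verified histogram rates of [19] with two messages and a one-bit reply **(Section 4.1)**.

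- **A compiler that trades proofs for clients.** Our main theorem converts any verified protocol in the framework into an unverified one, keeping its privacy parameter and its estimator. The loss in corruption odds is arbitrarily close to $(1+e^{-\epsilon})(1+e^\epsilon/A)$ **(Section 4.2)**.

- **Matching lower bounds.** The factor $1+e^{-\epsilon}$ is exact, and the factor $e^\epsilon/A$ is optimal up to constants. For large $\epsilon$, we obtain a task that needs only $e^{O(\epsilon)}$ verified clients. It needs $\exp(\Omega(\epsilon e^\epsilon))$ unverified clients, even at a smaller constant corruption rate **(Section 5)**.

### 1.1 Related Work

**Verifiable LDP.** Cryptographic enforcement of randomized response goes back to Ambainis, Jakobsson, and Lipmaa [4]. Later protocols include [14] and, with authenticated inputs, [8]. V$\epsilon$rity [6] hides the report from the client and so prevents selective dropout. The closest work is [19], whose framework we adopt. To our knowledge, no earlier result bounds the benefit of that framework for all tasks, or separates it from all unverified protocols by an unbounded factor.

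**Manipulation and public randomness.** Bounds on manipulation for particular estimation and testing tasks appear in [9, 2]. The robust protocols of [9] use public coins and short replies, and [15] compares server-chosen with client-chosen hash functions. The session in Section 4.1 is a variant of the one-bit transformation of Bassily and Smith [5], which builds on [17]. That transformation was designed to save communication. Our addition there is its exact correspondence with selective dropout. The unverified half of Theorem 5.1 is the reduction to randomized response from [13, 9], written for interactive clients.

**Statistical adversaries.** Selective dropout resembles realizable contamination [16, 20], except that our adversary also chooses the corrupted inputs. One step of our compiler uses subsampling to weaken an adversary that has seen a sample. This idea is due to Blanc, Lange, Malik, and Tan [7] and Blanc and Valiant [18]. Our separation uses the average-correlation method for statistical queries [11], together with the extraction of a spread subfamily familiar from sunflower bounds [3].

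## 2 Preliminaries

The domain $\mathcal X$ has size $k\ge2$, and $x_0\in\mathcal X$ is an arbitrary fixed element. For a possibly signed measure $p$ and a function $f$ on $\mathcal X$, write $p(f)=\sum_xp(x)f(x)$. Logarithms are natural, $z_+=\max\{z,0\}$, and TV denotes total variation distance. Throughout, $\epsilon>0$ and
$$B=e^\epsilon.$$

**Definition 2.1 (LDP).** A randomizer $Q$ with a finite report space is $\epsilon$-LDP if $Q(y\mid x)\le B\,Q(y\mid x')$ for all $x,x',y$.

We write $Qp$ for the report distribution when the input has law $p$. Binary randomized response keeps a bit with probability $B/(B+1)$ and flips it otherwise.

We use the Chernoff and Hoeffding inequalities and the following standard consequence of Hoeffding's lemma. If each of $X_1,\dots,X_H$ is an average of $M$ independent variables in $[0,B]$, then
$$\mathbb E\max_r\,(X_r-\mathbb EX_r)\le B\sqrt{\frac{\log H}{2M}}.\tag{1}$$
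The variables $X_r$ need not be independent of one another.

## 3 Problem Setup

A *task* consists of a class of distributions $p$ on $\mathcal X$ and a set of acceptable outputs for each $p$. Honest clients hold independent samples from $p$. A set $C$ of clients is corrupted before the execution. The adversary knows $p$, coordinates the corrupted clients, and is computationally unbounded.

**Definition 3.1 (Verified protocol).** A verified protocol consists of $\epsilon$-LDP randomizers $Q_1,\dots,Q_n$ and a possibly randomized estimator. It runs as follows.

1. The adversary chooses inputs $x_i$ for $i\in C$.
2. Reports $y_i\sim Q_i(\cdot\mid x_i)$ are drawn independently.
3. The adversary sees $(y_i)_{i\in C}$ and replaces any subset of these reports by $\bot$.
4. The estimator receives the resulting vector.

This is the ideal behavior of the three-message framework of [19]. Public randomness specific to one client, such as the vector used by HST, counts as part of its report. The estimator may be nonlinear and may use the positions of the dropouts.

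**Definition 3.2 (Unverified protocol).** The server exchanges finitely many messages with the clients over private channels, using finite alphabets and any adaptive order. For a partial conversation $h$ with client $i$, let $f_{i,h}(x)$ be the product of the conditional probabilities of that client's messages on input $x$. The protocol is $\epsilon$-LDP if $f_{i,h}(x)\le Bf_{i,h}(x')$ for all $i,h,x,x'$. Corrupted clients may send arbitrary messages.

Our constructions use one server message and one reply per client, with all sessions run in parallel. Our lower bounds hold for every protocol in Definition 3.2.

**Definition 3.3 (Tolerance).** A protocol *tolerates $m$ corruptions with failure $\beta$* if, for every $p$ in the task and every attack with $|C|\le m$, its output is acceptable with probability at least $1-\beta$. It *tolerates rate $\gamma$* if the same holds when each client belongs to $C$ independently with probability $\gamma$. The corresponding *odds* are $\theta=\gamma/(1-\gamma)$.

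Tolerance is monotone in $m$ and $\gamma$, because corrupted clients can imitate honest ones. We use counts in Section 4.1, to match [19], and rates elsewhere.

## 4 Removing Verification

### 4.1 A One-Bit Protocol

Let $Q$ be $\epsilon$-LDP and put $Q^*(y)=\max_xQ(y\mid x)$. Consider the following session.

1. **Candidate:** The server draws $y\sim Q(\cdot\mid x_0)$ and sends it to the client.
2. **Reply:** A client with input $x$ replies $1$ with probability $\frac{B}{B+1}\cdot\frac{Q(y\mid x)}{Q^*(y)}$, and $0$ otherwise.
3. **Acceptance:** If the reply is $1$, the server accepts $y$ with probability $\frac{Q^*(y)}{B\,Q(y\mid x_0)}$.

An honest client has $y$ accepted with probability $Q(y\mid x)/(B+1)$. A malicious client receives one correctly distributed report for the input $x_0$, and its only choice is whether to suppress it.

**Theorem 4.1 (Linear population).** Suppose a verified protocol with $n$ clients and a common randomizer tolerates $2m\le n$ corruptions with failure $\beta$. Then the same task has a two-message unverified $\epsilon$-LDP protocol with one-bit replies and $\lceil2(B+1)n\rceil+m$ clients that tolerates $m$ corruptions with failure $\beta+e^{-n/4}$.

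*Proof sketch.* The server takes $n-m$ accepted reports, adds $m$ copies of $\bot$, and permutes the result. A dropout adversary with $2m$ clients reproduces this vector exactly. See Appendix A.1. ∎

For additive estimators, no extra clients are needed.

**Corollary 4.2 (Histograms).** Let $0<\epsilon\le1$. Let $Q$ be RAPPOR, PI-RAPPOR, or Hadamard Response, with the parameters and decoded contributions $\mathbf v(y)$ of [19, Theorem 5.1]. Run the session with $n$ clients, and output $B+1$ times the sum of $\mathbf v(y)$ over accepted reports. For arbitrary fixed inputs and any $m$ statically corrupted clients, the expected $\ell_1$ error of the count histogram is
$$O\!\left(\frac{k\sqrt n+m\sqrt k}{\epsilon}\right).$$

This is the rate that [19] obtains with commitments and zero-knowledge proofs. The aggregation algorithms are unchanged. For Hadamard Response, a session uses $O(\log k)$ bits and aggregation takes $O(n+k\log k)$ time.

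### 4.2 Trading Proofs for Clients

Theorem 4.1 reduces the tolerated fraction by a factor of order $B$. We now show how to avoid this loss.

Fix a rate $\gamma\in(0,1)$ with odds $\theta$, an integer $A\ge1$, and $0<\eta\le1/7$. Put
$$\theta'=\frac{(1-6\eta)\,\theta}{(1+1/B)(1+B/A)},\qquad \gamma'=\frac{\theta'}{1+\theta'},\qquad L=2+\left\lceil\frac1\eta\log\frac1{\eta\gamma}\right\rceil.\tag{2}$$
Let $a=AL$ and $\tau=\eta\gamma'/a$.

The main subroutine takes functions $w_1,\dots,w_M:\mathcal X\to[1/B,1]$, which will be normalized likelihoods of candidate reports. It returns an upper estimate of each $p(w_j)$.

1. **Bundles:** For every tuple $J=(j_1,\dots,j_a)\in[M]^a$ and every integer $c\in[a/B,a]$, the server assigns a separate group of $g$ clients. It sends them $c$ and $w_{j_1},\dots,w_{j_a}$.

2. **Replies:** Let $\kappa=B/((B+1)c)$. A client with input $x$ sends $l\in[a]$ with probability
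$$R_{J,c}(l\mid x)=\begin{cases}\kappa\,w_{j_l}(x)&\text{if }\sum_{r=1}^aw_{j_r}(x)\le c,\\ \kappa/B&\text{otherwise.}\end{cases}$$
With the remaining probability it sends $0$. Missing or malformed replies count as $0$.

3. **Estimation:** Let $o_{J,c}(l)$ be the fraction of the group that sent $l$. Let $\mathcal K$ be the set of distributions $p'$ such that
$$(1-\gamma')\,(R_{J,c}p')(l)\le o_{J,c}(l)+\tau\qquad\text{for all }J,c\text{ and }l\in[a].$$
The server returns $v_j=\max_{p'\in\mathcal K}p'(w_j)$, or $v_j=0$ if $\mathcal K$ is empty.

**Lemma 4.3 (Envelope).** The subroutine is $\epsilon$-LDP. Let $0<\xi<1$ and $g=\lceil\tau^{-2}\log(3a^2M^a/\xi)\rceil$. Under any attack at rate $\gamma'$, with probability at least $1-\xi$ there is a distribution $q$ on $\mathcal X$ such that
$$p(w_j)\le v_j\le p(w_j)+\theta\,q(w_j)\qquad\text{for all }j\in[M].\tag{3}$$

*Proof sketch.* A corrupted client endorses at most one member of a bundle, so the overestimates within a bundle share one budget. Averaging over random bundles bounds every convex combination of overestimates. The minimax theorem then produces a single $q$. See Appendix A.2. ∎

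Inequality (3) describes exactly what a verified adversary can do. It can commit to inputs drawn from $q$ and then withhold any part of their contribution.

**Theorem 4.4 (Trading proofs for clients).** Suppose a verified protocol with $n$ clients tolerates rate $\gamma\in(0,1)$ with failure $\beta$. Let $A,\eta,\theta',L$ be as above, and let $0<\delta\le1/2$. Then the same task has a two-message unverified $\epsilon$-LDP protocol that tolerates odds $\theta'$ with failure $\beta+\delta$ and uses
$$\left(\frac{n\,e^\epsilon\log(2k)}{\eta\gamma\delta}\right)^{O(AL)}$$
clients. The constant in the exponent is absolute.

*Proof sketch.* For each verified client, the server samples a list of candidate reports and applies Lemma 4.3 to their likelihoods. It then draws a candidate, or $\bot$, according to the estimates.

The difficulty is that $q$ depends on the lists, whereas a verified adversary commits before any report is drawn. However, the commitments and dropout decisions carry few bits compared with the length of a list. They therefore have little effect on the distribution of the selected candidate. See Appendix A.3. ∎

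For fixed $\gamma,\eta,\delta$, this gives the upper bound in the second row of Table 1.

## 5 Analysis of the Remaining Gap

Both factors in the denominator of (2) are needed.

### 5.1 Unrestricted Populations

The *binary task* is to decide whether all honest inputs are $0$ or all are $1$.

**Theorem 5.1.** For the binary task, verified randomized response tolerates any odds $\theta<1-1/B$, with failure tending to zero as $n\to\infty$. No unverified $\epsilon$-LDP protocol, with any number of clients, tolerates odds $(B-1)/(B+1)$ with failure below $1/2$.

*Proof sketch.* The verified server counts the reports equal to $1$. Without verification, corrupted clients can make every conversation equally likely under the two hypotheses. See Appendix A.4. ∎

For a task, let $\theta_{\mathsf V}$ and $\theta_{\mathsf U}$ be the suprema of the odds tolerated with failure below $1/3$ by verified and unverified $\epsilon$-LDP protocols of any size.

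**Corollary 5.2 (Exact value of verification).** Every task satisfies
$$\theta_{\mathsf V}\le(1+e^{-\epsilon})\,\theta_{\mathsf U},$$
and the binary task attains equality.

*Proof.* Apply Theorem 4.4 with $\delta$ small, and let $A\to\infty$ and $\eta\to0$. For equality, the two thresholds in Theorem 5.1 have ratio $1+1/B$. ∎

For fixed $\epsilon$ and $\gamma$, any fixed factor above $1+e^{-\epsilon}$ is reached with a population polynomial in $n$, $\log k$, and $1/\delta$.

### 5.2 Polynomial Populations

**Theorem 5.3 (Separation).** Let $A\ge1$ be an integer, $e^\epsilon\ge300A$, and $0<\gamma\le1/20$. Let $s\ge(e^\epsilon/\gamma)^{24}$ be prime and put $n=s^2$. There is a testing task with $\log k=O(A\log n)$ that has the following properties.

1. A verified $\epsilon$-LDP protocol with $n$ clients and a common randomizer tolerates rate $\gamma$ with failure at most $1/n$.
2. Every unverified protocol with at most $n^A$ clients has failure at least $0.49$ at rate $360A\gamma/e^\epsilon$. This holds even if it is fully interactive and only $3\epsilon$-LDP.

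*Proof sketch.* We choose a list of subsets $S_j\subseteq\mathcal X$, each of density about $e^{-\epsilon}$. The null hypothesis is the uniform distribution. An alternative removes mass from the sets indexed by a hidden Reed–Solomon codeword $T$.

The verified client applies randomized response to its membership in a random $S_j$. No input lies in many of the sets indexed by $T$, so committed inputs cannot replace the missing mass.

For an unverified protocol, we show that any fixed conversation behaves as if it tested only $O(A)$ of these sets, except for a tiny fraction of codewords. Corrupted clients can then make the whole transcript look as it does under the null hypothesis. See Appendix A.5. ∎

For this task $N=n^{\Theta(1)}$, so Theorem 5.3 matches Theorem 4.4 for each fixed $\gamma\le1/20$. It also gives a separation in sample complexity.

**Corollary 5.4.** Let $R\ge1$ and $e^\epsilon\ge360R$. There is a task that a verified $\epsilon$-LDP protocol solves with $e^{O(\epsilon)}$ clients at rate $1/20$, while every unverified $\epsilon$-LDP protocol needs $\exp(\Omega(\epsilon e^\epsilon/R))$ clients at rate $1/(20R)$. Both statements refer to failure at most $1/3$.

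*Proof.* In Theorem 5.3, take $\gamma=1/20$, $A=\lfloor e^\epsilon/(360R)\rfloor$, and the least admissible prime $s$. ∎

### 5.3 Discussion and Limitations

The verified model has one report per client, and that report is visible to the client. Our compilers do not address protocols that hide reports, authenticate inputs, or verify several successive reports from one client. Theorem 4.4 also requires randomizers fixed in advance. Whether it extends to randomizers chosen adaptively after all clients have committed remains open.

The protocol of Section 4.1 is inexpensive whenever the likelihoods and their maximum are easy to evaluate. Theorem 4.4 is mainly structural: its population is a large polynomial, and its server solves linear programs with $k$ variables. The task in Theorem 5.3 is constructed for the separation, and we have not optimized its constants.

## 6 Conclusion

The benefit of lightweight verification is governed by the privacy parameter and the available population. For $\epsilon=O(1)$ and a common randomizer, a one-bit protocol gives the same guarantee up to constant factors in the numbers of clients and corruptions. For large $\epsilon$, verification can save exponentially many clients. With enough clients, its advantage in corruption odds is at most $1+e^{-\epsilon}$ on every task. It would be useful to know whether the large-$\epsilon$ separation occurs for a workload used in practice.

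## A Proofs

### A.1 Proofs of Theorem 4.1 and Corollary 4.2

**The session.** Since $Q(y\mid x)/Q^*(y)\in[1/B,1]$, each reply has probability in $[\frac1{B+1},\frac B{B+1}]$. The session is therefore $\epsilon$-LDP. The server's acceptance probability is at most one. For an honest client, the probability that $y$ is drawn and accepted is
$$Q(y\mid x_0)\cdot\frac B{B+1}\frac{Q(y\mid x)}{Q^*(y)}\cdot\frac{Q^*(y)}{B\,Q(y\mid x_0)}=\frac{Q(y\mid x)}{B+1}.\tag{4}$$

**Theorem 4.1.** The server selects the first $n-m$ accepted reports in client order and adds $m$ copies of $\bot$. It permutes these entries uniformly and runs the verified estimator. By (4), the number of accepted honest reports is binomial with mean at least $2n$. Hence too few reports are accepted with probability at most $e^{-n/4}$.

Condition on the corrupted candidates and on all acceptance indicators, and suppose that enough reports are accepted. Let $r\le m$ be the number of selected corrupted reports. The other $n-m-r$ selected reports are independent samples from $Qp$.

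Define a verified adversary as follows.

1. It corrupts a uniformly random ordered list of $2m$ positions. The first $m$ commit to $x_0$, and the last $m$ commit to fresh samples from $p$.
2. It gives reports from the first group to the unverified adversary as its candidates.
3. It simulates the server's acceptance coins and the honest acceptance indicators, which are independent with mean $1/(B+1)$.
4. It submits the $r$ selected reports of the first group and the first $m-r$ reports of the second group. It withholds the remaining $m$.

The estimator receives the same $r$ corrupted reports, $n-m-r$ independent samples from $Qp$, and $m$ copies of $\bot$, in uniformly random order. The two executions can thus be coupled to agree whenever enough reports are accepted. ∎

**Corollary 4.2.** By (4), honest client $i$ contributes a vector whose mean is the basis vector $\mathbf e_{x_i}$. These vectors are independent, and their coordinates have magnitude $O(1/\epsilon)$. Their total expected $\ell_1$ deviation is $O(k\sqrt n/\epsilon)$.

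The corrupted candidates are independent reports for the input $x_0$. For such reports, the proof of [19, Theorem 5.1] shows that
$$\mathbb E\max_{D\subseteq C}\Big\|\sum_{i\in D}\mathbf v(y_i)\Big\|_1=O\!\left(\frac{m\sqrt k+k\sqrt m}{\epsilon}\right).$$
The corrupted contribution has norm at most $B+1$ times this maximum. The histogram of the corrupted clients' true inputs adds at most $m$. Summing the three terms proves the claim. ∎

### A.2 Proof of Lemma 4.3

**Privacy.** Fix $J,c$ and write $R=R_{J,c}$. Each $R(l\mid x)$ with $l\ge1$ lies in $[\kappa/B,\kappa]$, so these replies satisfy the privacy condition.

Let $\sigma(x)=\sum_{l\ge1}R(l\mid x)$. Since $a/B\le c$, both cases in the definition of $R$ give $\sigma(x)\le\kappa c=B/(B+1)$. Also $\sigma(x')\ge\sigma(x)/B$. Therefore
$$\frac{R(0\mid x')}{R(0\mid x)}\le\frac{1-\sigma(x)/B}{1-\sigma(x)}\le B,$$
where the last inequality is equivalent to $\sigma(x)\le B/(B+1)$.

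**A shared budget within each bundle.** There are at most $aM^a$ groups. By Hoeffding's inequality, the following hold in all groups except with probability $3a^2M^ae^{-2g\tau^2}\le\xi$:

- The corrupted fraction of the group is at most $\gamma'+\tau$.
- For each $l\in[a]$, the fraction of the group that is honest and sends $l$ is within $\tau$ of $(1-\gamma')(R_{J,c}p)(l)$.

Assume these events. The rest of the proof is deterministic.

Corrupted replies only increase the values $o_{J,c}(l)$, so $p\in\mathcal K$. This gives the lower bound in (3).

Choose $p^j\in\mathcal K$ with $p^j(w_j)=v_j$. For any $J,c$, apply the constraint for reply $l$ to $p^{j_l}$ and sum over $l$. Each corrupted client contributes to at most one term, so
$$\sum_{l=1}^a\Big[(R_{J,c}p^{j_l})(l)-(R_{J,c}p)(l)\Big]\le\frac{\gamma'+\tau+2a\tau}{1-\gamma'}\le(1+3\eta)\theta'.\tag{5}$$

**Averaging over bundles.** Fix a probability vector $\lambda$ on $[M]$ and put
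$$u=\max_x\sum_j\lambda_jw_j(x),\qquad V=\sum_j\lambda_jv_j,\qquad P=\sum_j\lambda_jp(w_j).$$
Then $u\ge1/B$ and $P\le u$. We show that $V-P\le\theta u$.

Take $c=\min\{a,\lfloor(1+\eta)au+L\rfloor\}$. This integer lies in $[a/B,a]$. Since $a=AL$ and $Bu\ge1$,
$$\frac ca\le(1+\eta)u+\frac1A\le(1+\eta)\Big(1+\frac BA\Big)u.\tag{6}$$

Draw the entries of $J$ independently from $\lambda$. Fix $x$ and $l$, and condition on $j_l=j$. If $c=a$, the event $\sum_rw_{j_r}(x)>c$ is impossible. Otherwise it requires
$$S:=\sum_{r\ne l}w_{j_r}(x)>(1+\eta)au+L-2.$$
The summands are independent and lie in $[0,1]$, and $\mathbb ES\le au$. Hence $\mathbb Ee^{\eta S}\le e^{(e^\eta-1)au}\le e^{\eta(1+\eta)au}$. By Markov's inequality, the event has probability at most $e^{-\eta(L-2)}\le\eta\gamma$. It follows that
$$(1-\eta\gamma)\,\kappa w_j(x)\le\mathbb E\big[R_{J,c}(l\mid x)\,\big|\,j_l=j\big]\le\kappa w_j(x).$$

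Averaging (5) over $J$ now gives $a\kappa\big((1-\eta\gamma)V-P\big)\le(1+3\eta)\theta'$. We have $1/(a\kappa)=(1+1/B)c/a$, so (2) and (6) imply
$$(1-\eta\gamma)V-P\le(1+3\eta)(1+\eta)(1-6\eta)\,\theta u\le(1-2\eta)\,\theta u.$$
Add $\eta\gamma P\le\eta\theta u$ to obtain $(1-\eta\gamma)(V-P)\le(1-\eta)\theta u$. Since $\gamma<1$, this proves $V-P\le\theta u$.

**Minimax.** We have shown that
$$\max_\lambda\min_q\sum_j\lambda_j\big(v_j-p(w_j)-\theta q(w_j)\big)\le0.$$
The expression is affine in each argument, and both arguments range over finite-dimensional simplices. Exchanging the maximum and the minimum gives one $q$ that satisfies the upper bound in (3) for every $j$. ∎

### A.3 Proof of Theorem 4.4

**The protocol.** Put $\xi=\delta/(6n)$, and let $M$ be the least positive integer with
$$M\ge\frac{nB^2}{\xi^2}\log\frac{2kM}{\xi}.\tag{7}$$
For each $i\in[n]$, the server independently draws a list $y_{i1},\dots,y_{iM}$ from $Q_i(\cdot\mid x_0)$. Define
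$$\rho_{ij}(x)=\frac{Q_i(y_{ij}\mid x)}{Q_i(y_{ij}\mid x_0)}\in[1/B,B],\qquad Z_i(x)=\frac1M\sum_j\rho_{ij}(x).$$

Using separate clients for each $i$, the server applies Lemma 4.3 to the functions $\rho_{ij}/\max_x\rho_{ij}(x)$. It undoes this normalization to obtain estimates $v_{ij}$ of $p(\rho_{ij})$. We call everything up to this point the *collection phase*.

Independently for each $i$, the server then sets entry $i$ to $y_{ij}$ with probability
$$\frac{(1-\gamma)\,v_{ij}}{(1+\xi)M},\tag{8}$$
and to $\bot$ with the remaining probability. If the numbers in (8) sum to more than one, it uses $\bot$. It runs the verified estimator on the resulting vector.

Privacy follows from Lemma 4.3. The population is at most $naM^ag$. Since $\gamma'\ge\gamma/(28B)$, this is within the stated bound.

**The good event.** Fix $p$ and an attack at rate $\gamma'$. Let $G$ be the event that all $n$ calls satisfy (3) and that $|Z_i(x)-1|\le\xi$ for all $i,x$.

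Under pure LDP, the distributions $Q_i(\cdot\mid x)$ have the same support, so $\mathbb EZ_i(x)=1$. Hoeffding's inequality and (7) give
$$\Pr[G^c]\le n\xi+2nk\,e^{-2M\xi^2/B^2}\le2n\xi.$$
On $G$, choose distributions $q_i$ and numbers $b_{ij}\in[0,1]$ with
$$v_{ij}=p(\rho_{ij})+\theta\,b_{ij}\,q_i(\rho_{ij}).$$
Outside $G$, choose them arbitrarily. In both cases they are functions of the collection phase.

**A virtual execution.** After the collection phase, draw $C\subseteq[n]$ at rate $\gamma$ using fresh randomness. To *draw a report* for $i$ means to choose an index $j_i$ with $\Pr[j_i=j]=\rho_{ij}(x_i)/(MZ_i(x_i))$ and to set $y_i=y_{ij_i}$. Perform these steps in order.

1. Draw $x_i\sim q_i$ independently for all $i\in C$.
2. Draw a report for each $i\in C$ in turn.
3. Keep the report of each $i\in C$ independently with probability $b_{ij_i}$. Replace the other corrupted reports by $\bot$.
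4. For each $i\notin C$ in turn, draw $x_i\sim p$ and then draw its report.

Given the collection phase, the final entries are independent. Entry $i$ is a submitted report with index $j$ with probability
$$\pi_{ij}=\frac1M\Big[(1-\gamma)\,p(\rho_{ij}/Z_i)+\gamma\,b_{ij}\,q_i(\rho_{ij}/Z_i)\Big].$$
On $G$, the number in (8) lies in $[(1-2\xi)\pi_{ij},\pi_{ij}]$. In particular, these numbers sum to at most one, and the two laws of entry $i$ are within TV distance $2\xi$. Including $G^c$, the server's vector and the virtual vector are within TV distance $4n\xi$.

**Each virtual report is nearly fresh.** Fix $C$. The *record* consists of the inputs, reports, and keep decisions generated so far in the virtual execution. Consider the moment just before the report of $i$ is drawn.

Let $U$ be the collection of lists other than list $i$. It is independent of list $i$. Let $W$ consist of the inputs, indices, and keep decisions generated so far. Then $W$ determines $x_i$ and takes at most $(2kM)^n$ values, and the record is a function of $(U,W)$.

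Let $\varphi$ be any $[0,1]$-valued function of the record and one further report. Removing the normalization $Z_i(x_i)$ changes the index probabilities by $|Z_i(x_i)-1|$ in total. By (1) and (7), $\mathbb E\max_x|Z_i(x)-1|\le\xi$. Hence
$$\mathbb E\,\varphi(\text{record},y_i)\le\mathbb E\Big[\frac1M\sum_j\rho_{ij}(x_i)\,\varphi(\text{record},y_{ij})\Big]+\xi.$$

Condition on $U$, and substitute any fixed value for $W$ in the average. Its terms are then independent, lie in $[0,B]$, and have mean $\mathbb E_{y\sim Q_i(\cdot\mid x_i)}\varphi(\text{record},y)$. The deviation at the actual value of $W$ is at most the largest deviation over all its values. By (1) and (7), this maximum has expectation at most
$$B\sqrt{\frac{n\log(2kM)}{2M}}\le\xi.$$
Thus $(\text{record},y_i)$ is within TV distance $2\xi$ of the record followed by a fresh sample from $Q_i(\cdot\mid x_i)$.

**The verified adversary.** Given $C$, the adversary draws $(x_i)_{i\in C}$ from its marginal law in the virtual execution. After seeing its reports, it draws the keep decisions from their virtual conditional law given $(x_i,y_i)_{i\in C}$. It acts arbitrarily where that law is undefined. This attack is permitted by Definition 3.1.

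Compare the records of the virtual and verified executions step by step. If $P_t$ and $P'_t$ are their laws after step $t$, and $K_t$ is the verified transition kernel, then
$$\mathrm{TV}(P_t,P'_t)\le\mathrm{TV}(P_t,P_{t-1}K_t)+\mathrm{TV}(P_{t-1},P'_{t-1}).$$
The first term on the right is at most $2\xi$ at each of the $n$ report steps and is zero at all other steps. The final records are therefore within TV distance $2n\xi$.

Altogether, the server's vector is within TV distance $6n\xi=\delta$ of a verified execution under an attack at rate $\gamma$. Its failure probability is at most $\beta+\delta$. ∎

### A.4 Proof of Theorem 5.1

**Verified protocol.** If honest inputs are $1$, the honest clients alone produce a binomial number of reports equal to $1$, with mean $n(1-\gamma)B/(B+1)$. If honest inputs are $0$, the total number of such reports is stochastically dominated by a binomial with mean $n(1-\gamma+\gamma B)/(B+1)$. The first mean is larger exactly when $\theta<1-1/B$. A threshold at the midpoint then has failure tending to zero.

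**Unverified protocols.** For $b\in\{0,1\}$, define
$$g^b_{i,h}=\frac{Bf_{i,h}(1-b)-f_{i,h}(b)}{B-1}.$$
These numbers are nonnegative by privacy and equal one at the empty conversation. They are unchanged by a server message, and they sum correctly over the client's next message. They therefore define a client strategy.

When honest inputs are $b$, let each corrupted client independently follow $g^b$. At odds $(B-1)/(B+1)$ and the corresponding rate $\gamma$, client $i$ gives conversation $h$ the weight
$$(1-\gamma)\Big(f_{i,h}(b)+\frac{B-1}{B+1}\,g^b_{i,h}\Big)=(1-\gamma)\frac B{B+1}\big(f_{i,h}(0)+f_{i,h}(1)\big).$$
Given the server's coins, the probability of a consistent transcript is the product of these weights. It does not depend on $b$, so the protocol fails with probability at least $1/2$ under one of the hypotheses. ∎

### A.5 Proof of Theorem 5.3

#### A.5.1 The Task

Put $d=2A+1\le B/100$ and $\zeta=s^{-1/2}$. Let $k$ be a prime in $[s^{15d},2s^{15d}]$, let $\mathcal X=\mathbb F_k$, and let $p_0$ be uniform on $\mathcal X$. Set
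$$u=\frac{\lceil k/B\rceil}{k},\qquad t=\left\lceil\frac{d\log s}{u}\right\rceil.$$
The assumptions on $B$ and $s$ give
$$\frac1B\le u\le\frac{1.01}B,\qquad 4d\le t\le s^{1/8},\qquad(1-u)^{-t}\le s^{3d/2},\qquad(1-u)^{-4d}\le1+\frac{5d}B.\tag{9}$$

An *item* is an element of $[t]\times\mathbb F_s$. Let $\mathcal F$ consist of the graphs over $[t]$ of the polynomials of degree less than $4d$ over $\mathbb F_s$. It has $s^{4d}$ members, each containing $t$ items. Distinct members share fewer than $4d$ items. Any $r\le4d$ items lie together in at most $s^{4d-r}$ members.

We assign a set $S_j\subseteq\mathcal X$ to each item $j$. For a set $P$ of items, write
$$\ell_P(x)=(1-u)^{-|P|}\,\mathbf 1\Big[x\notin\bigcup_{j\in P}S_j\Big].$$

**Lemma A.1.** The sets $S_j$ can be chosen so that:

- (a) $|S_j|=uk$ for every item $j$.
- (b) For every $x$ and every $T\in\mathcal F$, at most $13tu$ items $j\in T$ have $x\in S_j$.
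- (c) $|p_0(\ell_P)-1|\le\zeta$ whenever $P=(T\cup T')\setminus K$ with $T,T'\in\mathcal F$, $K\subseteq T$, and $|K|\le2d$.

*Proof.* Draw $b_j,c_j\in\mathbb F_k$ independently and uniformly, and let
$$S_j=\{x:\ b_j+c_jx\in\{0,\dots,uk-1\}\}.$$
For each $x$, the membership indicators are independent with mean $u$. The membership vectors of distinct elements are pairwise independent.

Property (a) holds if every $c_j$ is nonzero, so it fails with probability at most $ts/k$.

For fixed $x,T$, the Chernoff bound shows that (b) fails with probability at most $e^{-(13\log13-12)tu}\le s^{-21d}$. There are at most $2s^{19d}$ such pairs.

For (c), $p_0(\ell_P)$ has mean one and variance at most $(1-u)^{-2t}/k\le s^{-12d}$. By Chebyshev's inequality, each $P$ fails with probability at most $s^{1-12d}$. There are at most $s^{8d}(t+1)^{2d}\le s^{10d}$ choices of $P$.

The three failure probabilities sum to less than one. ∎

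Fix such sets. Let $p_T$ be uniform on the complement of $\bigcup_{j\in T}S_j$, which is nonempty by (c). Put $\alpha=20\gamma\le1$. The task is to distinguish $p_0$ from the alternatives
$$\tilde p_T=(1-\alpha)p_0+\alpha p_T,\qquad T\in\mathcal F.$$

#### A.5.2 The Verified Protocol

The randomizer draws a uniform item $j$ and reports it together with randomized response applied to $\mathbf 1[x\in S_j]$. Let $Y_j$ count the submitted reports $(j,1)$. Put
$$\mu=\frac n{ts(B+1)},\qquad\omega=(B-1)u\in[0.99,1.01].$$
The server outputs "uniform" if and only if $Y_j>(1+\omega-4\gamma)\mu$ for every item $j$.

Under $p_0$, the honest contribution to each $Y_j$ is binomial with mean
$$(1-\gamma)(1+\omega)\mu\ge(1+\omega-3\gamma)\mu.$$
Corrupted clients cannot reduce this contribution.

Under $\tilde p_T$, an honest client's report lies in $T\times\{1\}$ with probability $(1+(1-\alpha)\omega)t\mu/n$. By Lemma A.1(b), a corrupted client's report does so with probability at most $(1+13\omega)t\mu/n$, whatever input it commits to. Dropouts only reduce the counts. Hence $\sum_{j\in T}Y_j$ is stochastically dominated by a binomial with mean
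$$\big(1+\omega(1-\alpha+13\gamma)\big)t\mu\le(1+\omega-6\gamma)\,t\mu.$$
If the sum is at most $(1+\omega-4\gamma)t\mu$, some item fails the server's test.

By Chernoff bounds, the failure probability in either case is at most $ts\exp(-\gamma^2\mu/7)$. Since $\gamma^2\mu\ge s^{3/4}$, this is below $1/n$. This proves the first claim.

#### A.5.3 Bounded Likelihoods Detect Few Alternatives

**Lemma A.2.** Let $f:\mathcal X\to[0,s^{1/8}]$ satisfy $p_0(f)=1$. The fraction of $T\in\mathcal F$ with $p_T(f)>1+5d/B$ is less than $s^{-d}$.

*Proof.* Suppose that the set $\mathcal G$ of such $T$ has at least $s^{3d}$ members. Write $\mathcal G_K=\{T\in\mathcal G:K\subseteq T\}$.

Start with $K=\varnothing$. While some item outside $K$ lies in more than a $\zeta$ fraction of $\mathcal G_K$, add it to $K$. After $r\le4d$ additions,
$$s^{3d-r/2}\le|\mathcal G_K|\le s^{4d-r}.$$
The process therefore stops with $|K|\le2d$ and $|\mathcal G_K|\ge s^{2d}$.

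Draw $T,T'$ independently and uniformly from $\mathcal G_K$. Put $P=T\setminus K$, $P'=T'\setminus K$, and $\bar\ell=\mathbb E\,\ell_P$. We have
$$\ell_P\,\ell_{P'}=(1-u)^{-|P\cap P'|}\,\ell_{P\cup P'}.$$

By (9), the event $T=T'$ contributes at most $s^{-2d}s^{3d/2}\le\zeta$ to the expectation of $(1-u)^{-|P\cap P'|}$. When $T\ne T'$, this factor is at most two. It equals one unless $P$ and $P'$ intersect, which has probability at most $t\zeta$ by the stopping rule. Its expectation is thus at most $1+2t\zeta$. Lemma A.1(c) now gives
$$p_0\big((\bar\ell-1)^2\big)\le(1+\zeta)(1+2t\zeta)-2(1-\zeta)+1\le9t\zeta.$$

Since $p_0(f^2)\le s^{1/8}$, the Cauchy–Schwarz inequality yields
$$p_0(f\bar\ell)\le1+3\sqrt{s^{1/8}\,t\zeta}\le1+3s^{-1/8}\le1+u.$$

Finally, $p_T(f)=p_0(f\ell_T)/p_0(\ell_T)$ and $\ell_T\le(1-u)^{-2d}\ell_{T\setminus K}$. Averaging over $\mathcal G_K$ and using $\zeta\le u$, we obtain
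$$\mathbb E\,p_T(f)\le\frac{(1-u)^{-2d}(1+u)}{1-\zeta}\le(1-u)^{-4d}\le1+\frac{5d}B.$$
This contradicts the definition of $\mathcal G$. ∎

#### A.5.4 The Attack on Unverified Protocols

Consider a $3\epsilon$-LDP protocol with at most $n^A=s^{d-1}$ clients. Put $F=B^3\le s^{1/8}$ and $\gamma'=360A\gamma/B$. Then $6\alpha d/B\le\gamma'<1$. Fix the server's coins. The attack will not depend on them.

**Strategies.** Under $p_0$, corrupted clients behave honestly on fresh samples from $p_0$. Let $P_0$ be the resulting transcript law.

Under $\tilde p_T$, define the signed measure of total mass one
$$\nu=\frac{p_0-(1-\gamma')\tilde p_T}{\gamma'}.$$
After conversation $h$, corrupted client $i$ sends message $b$ with probability proportional to $\nu(f_{i,hb})_+$. The identity $\sum_b\nu(f_{i,hb})=\nu(f_{i,h})$ shows that this rule is well defined at every conversation that the client reaches.

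Let $g_{i,h}$ be the product of its message probabilities along $h$. At a reached conversation, the normalizing sum is at least $\nu(f_{i,h})>0$. Induction therefore gives $g_{i,h}\le\nu(f_{i,h})_+$, and hence
$$(1-\gamma')\tilde p_T(f_{i,h})+\gamma'g_{i,h}\le\max\big\{p_0(f_{i,h}),\,(1-\gamma')\tilde p_T(f_{i,h})\big\}.$$

Let $P_T$ be the transcript law under this attack. Define $Z_i=\tilde p_T(f_{i,h})/p_0(f_{i,h})$, where $h$ is the current conversation with client $i$. Privacy gives $Z_i\le F$. Conversations with $f_{i,h}\equiv0$ occur under neither law. Multiplying over clients, every transcript prefix $\pi$ satisfies
$$P_T(\pi)\le P_0(\pi)\prod_i\max\{1,(1-\gamma')Z_i\}.\tag{10}$$

**Reduction to a crossing event.** Let $\mathsf{Bad}_T$ be the event that some $Z_i$ exceeds $1/(1-\gamma')$ at some time. On complete transcripts outside this event, (10) gives $P_T\le P_0$. Hence $\mathrm{TV}(P_T,P_0)\le P_T[\mathsf{Bad}_T]$.

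Each message changes at most one $Z_i$. At the first crossing, the product in (10) is therefore at most $F$. Summing over the prefixes at which the first crossing occurs gives
$$\mathrm{TV}(P_T,P_0)\le F\,P_0[\mathsf{Bad}_T].\tag{11}$$

**Bounding the crossing probability.** Under $P_0$, the inputs remain independent given the transcript. Client $i$ sends $b$ with conditional probability $p_0(f_{i,hb})/p_0(f_{i,h})$. Thus each $Z_i$ is a martingale with values in $[0,F]$.

Put $z=1+5\alpha d/B$, so that $1/(1-\gamma')\ge z+\alpha/B$. Let $Z_i^{\mathrm{end}}$ be the final value of $Z_i$. Optional stopping for the submartingale $(Z_i-z)_+$ gives
$$\frac\alpha B\,P_0\Big[Z_i\text{ ever exceeds }\tfrac1{1-\gamma'}\Big]\le\mathbb E_{P_0}(Z_i^{\mathrm{end}}-z)_+\le F\,P_0[Z_i^{\mathrm{end}}>z].$$

For any fixed final conversation $h$, the function $f=f_{i,h}/p_0(f_{i,h})$ satisfies the assumptions of Lemma A.2, and $Z_i^{\mathrm{end}}=1-\alpha+\alpha p_T(f)$. So $Z_i^{\mathrm{end}}>z$ for less than an $s^{-d}$ fraction of $T$. The law $P_0$ does not depend on $T$. Averaging (11) over uniform $T$ and summing over clients, we obtain
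$$\mathbb E_T\,\mathrm{TV}(P_T,P_0)\le s^{d-1}\cdot\frac{F^2B}{\alpha}\cdot s^{-d}\le s^{1/4+1/24-1}<0.01.$$

This bound holds for every value of the server's coins, and therefore also on average over them. For some $T$, the server's complete views under $p_0$ and under the attack on $\tilde p_T$ are within TV distance $0.01$. The protocol fails with probability at least $0.49$ in one of these two cases. ∎
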